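# Majority Opinion Diffusion with an Adversarial Update Order: A Characterization and Tight Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a connected $n$-node graph in which an attacker colors $(1/2+\epsilon)\alpha n$ seed nodes white and $(1/2-\epsilon)\alpha n$ seed nodes black, where $\alpha,\epsilon\in(0,1/2)$ are fixed and $n$ is large. Every other node is colored once, by the majority of its colored neighbors. Zehmakan proved that under synchronous updates, regular expanders of degree $O(1/(\alpha\epsilon^2))$ preserve the white majority. He left open which graphs withstand an attacker that also chooses the order of the updates.

For $\epsilon$ below an absolute constant, we answer this question up to a constant factor in $\epsilon$: they are the graphs whose neighborhoods form a sampler. In the same range, we prove that every such graph, regular or not, has average degree $\Omega(\log(1/\alpha)/(\alpha\epsilon^3))$, and that random regular graphs attain this bound. For $\epsilon\le 1/8$, we show that the largest second eigenvalue which guarantees the resilience of a regular graph is $(1+O(\sqrt\epsilon))\sqrt{8/3}\,\alpha\epsilon^{3/2}$.

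In contrast, we construct graphs which resist the synchronous attacker although they contain two sets of $(1-\alpha)n/2$ nodes with no edge between them. Finally, for random seeds and $\epsilon\le1/16$, we prove that an adversarial order raises the minimum degree which guarantees resilience from a constant to a sharp threshold of order $\log n$.

## 1 Introduction

People who are deciding whether to adopt a product often look at what their acquaintances have decided. They do not all decide at the same moment, and the timing is frequently in the hands of an interested party. A company chooses who receives an invitation first, and a platform chooses when a recommendation is shown. If most early adopters dislike a product, its seller can first approach the few people whose friends happen to like it. Each of them then becomes a favorable reference for others.

Zehmakan [14] studied which networks protect the verdict of the early adopters when the timing is not manipulated. His sufficient conditions are stated in terms of expansion and degrees. In his conclusion, he notes that his techniques do not immediately apply to an attacker which chooses the order of updates, and he proposes to characterize the graphs which are resilient to it.

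We give such a characterization. We then use it, along with several constructions, to determine how far the guarantees of [14] can be extended to this attacker.

### 1.1 Our Contribution

**The model.** Let $G$ be a connected $n$-node graph, and fix $\alpha,\epsilon\in(0,1/2)$. We write
$$b:=(1/2-\epsilon)\alpha n,\qquad w:=(1/2+\epsilon)\alpha n,\qquad m:=w-b=2\epsilon\alpha n .$$
Initially only the seed nodes are colored. When an uncolored node is *activated*, it permanently takes the majority color of its colored neighbors. A tie is broken by a fair coin. In the *synchronous* process of [14], each round activates all uncolored nodes which have a colored neighbor. The *strong attacker* of [14] chooses $b$ black and $w$ white seeds for that process.

**Definition 1.1 (scheduling attacker).** An $(\alpha,\epsilon)$-scheduling attacker chooses $b$ black seeds, $w$ white seeds, and an order in which all remaining nodes are activated, one at a time. Each node must have a colored neighbor at its turn.

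The attacker *wins* if at least $n/2$ nodes are black at the end. We call $G$ *resilient* if no choice of the scheduling attacker wins with positive probability. We call it *vulnerable* if some choice wins with probability (w.p.) at least $1/2$.

**Characterization.** For $f:V\to\mathbb R$, let $\bar f$ be the average of $f$ over all nodes, and let $Pf(v)$ be its average over the neighbors of $v$.

**Definition 1.2 (sampler).** A graph is an $(\alpha,\eta)$-sampler if for every $f:V\to[0,1]$ with $\bar f\le\alpha$, at most $\eta\alpha n$ nodes $v$ satisfy $|Pf(v)-\bar f|>\eta\alpha$. We call these nodes *inaccurate* for $f$, and the others *accurate*.

We prove that every $(\alpha,\epsilon/3)$-sampler is resilient. Conversely, there are absolute constants $C,\epsilon_0>0$ such that for $\epsilon\le\epsilon_0$, every connected graph which is not an $(\alpha,C\epsilon)$-sampler is vulnerable (Theorem 2.1). Here and below, $n$ is large in terms of $\alpha$ and $\epsilon$. Thus $O(\epsilon\alpha n)$ nodes with unrepresentative neighborhoods are enough to lose half of the network, whatever the rest of it looks like.

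**Degree threshold.** By [14], a random $d$-regular graph resists the strong attacker once $d\ge4/(\alpha(1-\alpha)\epsilon^2)$. Our main lower bound shows that no graph achieves a quadratic dependence on $1/\epsilon$ against a scheduling attacker. For $\epsilon\le\epsilon_0$, the smallest average degree of a resilient connected graph is
$$\Theta\!\left(\frac{\log(1/\alpha)}{\alpha\epsilon^{3}}\right),$$
with absolute implied constants (Theorem 3.1 and Proposition 3.3). The lower bound applies to the degrees of all but $O(\epsilon\alpha n)$ nodes.

**Expansion threshold.** Let $\sigma(G)$ be the second-largest absolute eigenvalue of the normalized adjacency matrix. A regular graph resists the strong attacker if $\sigma\le\epsilon\sqrt{\alpha(1-\alpha)}$ [14, Theorem 2.2]. For the scheduling attacker, the right quantity is
$$\sigma^*:=\sqrt{8/3}\;\alpha\epsilon^{3/2}.$$
Every regular graph with $\sigma\le(1-\sqrt\epsilon)\sigma^*$ is resilient (Theorem 4.1). For $\epsilon\le1/8$, we construct regular graphs with $\sigma\le(1+2\epsilon)\sigma^*$ on which the attacker makes every non-seed node black (Theorem 4.3).

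**Strong attacker.** It is argued in [14] that resilience to the strong attacker requires the edges to be spread evenly between node sets. Our characterization confirms this intuition for the scheduling attacker. For the strong attacker itself, we give a counterexample (Proposition 5.1).

**Weak attacker.** When the seeds are random and the updates are synchronous, a large constant minimum degree makes the attacker's chance of winning small [14, Theorem 4.1]. With an adversarial order and $\epsilon\le1/16$, the minimum degree needed for such a guarantee is $(1+o(1))\log n/I$, where $I=-\log(1-\alpha+\alpha\sqrt{1-4\epsilon^2})$ (Theorem 6.1).

### 1.2 Related Work

Alon, Feldman, Lev, and Tennenholtz [1] introduced a closely related model, in a one-round and an iterative version. They showed that expanders and sufficiently dense random graphs withstand their strong adversary. Panagiotou and Reisser [12] disproved the conjecture from [1] that iteration never harms this adversary. In these works, as in [14], the adversary does not control the order.

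Manipulation of the order has been studied in the majority model, where all nodes start with a color and may change it. Auletta et al. [2] characterized the graphs on which some initial minority can overturn the majority. There, the minority may be arbitrarily close to one half. Bredereck and Elkind [3] showed that an optimal order performs the changes toward the attacker's color first, and our attacks follow the same principle. Feldman et al. [6] analyzed a random order on expanders. We are not aware of an earlier characterization or degree lower bound for an adversarial order in the model of [14].

Samplers are a standard tool in derandomization, cf. [8], and lower bounds on their sample size go back to Canetti, Even, and Goldreich [4]. Our Lemma 3.2 is of the same type as the degree bound for extractors of Radhakrishnan and Ta-Shma [13], applied to the edges between $V$ and a small node set. We need a version which tolerates a constant fraction of exceptions in that set, so we give a direct proof. Our sufficient conditions examine the first nodes of a cascade, as is common in bootstrap percolation, cf. [5]. Lemma 2.3 is an instance of the classical strategy-stealing argument.

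### 1.3 Preliminaries

**Graph definitions.** All graphs $G=(V,E)$ are simple. We write $N(v)$ for the neighborhood of $v$, and set $\deg_S(v):=|N(v)\cap S|$ and $e(T,S):=\sum_{v\in T}\deg_S(v)$. A *leaf* is a node of degree one. For a regular graph, $P$ is the normalized adjacency matrix, and the expander mixing lemma, cf. [9], states that for all $x,y\in\mathbb R^V$,
$$|\langle y,Px\rangle-n\bar x\bar y|\le\sigma\|x\|\|y\|.\tag{1}$$

We also use the following fact. Suppose that each element of a set points to at most $r$ other elements. Then there is a subset, containing at least a $1/(2r+1)$ fraction of the elements, in which no element points to another. This holds because the underlying graph is $2r$-degenerate, and hence $(2r+1)$-colorable.

**Model definitions.** A *coloring* $(X,Y)$ consists of disjoint sets of black and white nodes, not both empty. The seed coloring is $(B_0,W_0)$. The *lead* at $v$ is
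$$\ell(v;X,Y):=\deg_X(v)-\deg_Y(v).$$
An order is *admissible* if every node has a colored neighbor at its turn. In a connected graph, every admissible initial segment extends to an admissible order of all uncolored nodes.

**Some inequalities.** We use the following standard bounds, cf. [10, 11].

- *Chernoff bound.* Let $Z$ be hypergeometric or a sum of independent Bernoulli variables, with $\mathbb E[Z]\le\mu$. For $0<\gamma\le1$, we have $\Pr[|Z-\mathbb E[Z]|>\gamma\mu]\le2\exp(-\gamma^2\mu/3)$.
- *Bounded differences.* Let $Z$ be a function of independent variables, where the $i$-th variable can change $Z$ by at most $c_i$. Then each of $\Pr[Z\ge\mathbb E[Z]+a]$ and $\Pr[Z\le\mathbb E[Z]-a]$ is at most $\exp(-2a^2/\sum_ic_i^2)$.

The next lemma is a routine fourth-moment estimate.

**Lemma 1.3.** *If $Z$ is a sum of independent random variables with values in $[-1,1]$, then $\Pr[Z\ge\mathbb E[Z]-1]\ge1/28$.*

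**Proof.** Let $Y=Z-\mathbb E[Z]$ have variance $s^2$. If $s\le1$, Cantelli's inequality gives $\Pr[Y\le-1]\le s^2/(s^2+1)\le1/2$. If $s>1$, then $\mathbb E[Y^4]\le3s^4+4s^2\le7s^4$, and Hölder's inequality gives $(\mathbb E|Y|)^2\ge s^6/\mathbb E[Y^4]\ge s^2/7$. The claim follows from $\mathbb E|Y|/2=\mathbb E[\max(Y,0)]\le s\sqrt{\Pr[Y>0]}$. ∎

**Assumptions.** Logarithms are natural. The parameters $\alpha,\epsilon\in(0,1/2)$ are fixed rationals, $b$ and $w$ are integers, and $n$ is sufficiently large in terms of the fixed parameters. An event holds asymptotically almost surely (a.a.s.) if its probability tends to 1 as $n$ grows. We set
$$K:=10^5,\qquad C:=10^4K,\qquad\epsilon_0:=10^{-3}/C,$$
and make no attempt to optimize these constants.

## 2 Scheduling Attacker

The goal of this section is the following characterization.

**Theorem 2.1.** *Let $G$ be a connected graph.*

*(i) If $G$ is an $(\alpha,\epsilon/3)$-sampler, then it is resilient.*

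*(ii) If $\epsilon\le\epsilon_0$ and $G$ is not an $(\alpha,C\epsilon)$-sampler, then it is vulnerable.*

In part (ii), the hypothesis concerns only $O(m)$ nodes, so we cannot follow a cascade through the graph. Instead, we either find an immediate win or find a coloring which the attacker can reach with the two colors in either role. We prepare this in Lemmas 2.2, 2.3, and 2.4.

**Lemma 2.2.** *Let $(X,Y)$ and $(X',Y')$ be colorings of a connected graph with $X\subseteq X'$ and $Y'\subseteq Y$. For every admissible order for $(X,Y)$, there is an admissible order for $(X',Y')$ with the following property. If each node uses the same coin in both processes, then every node which ends black in the first also ends black in the second.*

**Proof.** In the second process, follow the given order, but skip each node which is already colored or has no colored neighbor. Afterwards, complete the order arbitrarily. The result does not depend on the coins.

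We maintain two invariants. Black nodes of the first process are black in the second, and white nodes of the second are white in the first. A node which becomes white in the first process cannot violate either invariant. Suppose that $v$ becomes black in the first process. If $v$ is already colored in the second, then it belongs to $X'$. Otherwise, it has a black neighbor there, and its lead is at least its lead in the first process. Hence it is activated and becomes black. ∎

**Lemma 2.3.** *A connected graph is vulnerable in each of the following cases.*

*(a) There are pairwise disjoint sets $B_1,T_1,B_2,T_2$ such that for $i=1,2$ and $X_i:=B_i\cup T_i$,*
$$|B_i|\le b,\qquad|X_i|\ge w,\qquad\ell(v;B_i,X_{3-i})>0\ \text{ for all }v\in T_i.$$

*(b) Some node is adjacent to at least $3m$ leaves.*

**Proof.** (a) Give color $i$ to $X_i$, and run the process in any admissible order. For some $i$, color $i$ ends with at least $n/2$ nodes w.p. at least $1/2$. The rule treats the two colors symmetrically, so we may call this color black.

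The attacker takes as black seeds a $b$-subset of $X_i$ which contains $B_i$, and as white seeds any $w$-subset of $X_{3-i}$. It first activates the remaining nodes of $T_i$, and they all become black. Now the black set is $X_i$ and the white set is contained in $X_{3-i}$, so Lemma 2.2 applies.

(b) Let $h$ be this node, and let $L$ consist of $2m+2$ of its leaves. Choose disjoint sets $X_1,X_2$ of size $b-1$ outside $L\cup\{h\}$. Run the process on the connected graph $G-L$, with color 1 on $X_1\cup\{h\}$ and color 2 on $X_2$. Some color $i$ obtains at least half of $G-L$ w.p. at least $1/2$.

The attacker colors $X_i\cup\{h\}$ black, and colors $X_{3-i}$ and $m+1$ nodes of $L$ white. Since $h$ is a seed, $L$ has no influence on $G-L$. By Lemma 2.2, the attacker obtains at least half of $G-L$ w.p. at least $1/2$. The uncolored half of $L$ also becomes black. ∎

**Lemma 2.4.** *Let $G$ be connected and $\epsilon\le\epsilon_0$. Let $B,W,T$ be pairwise disjoint sets of sizes $b$, $w$, and $Km$. Suppose that for every $u\in T$, the lead $\ell_u:=\ell(u;B,W)$ satisfies*
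$$\ell_u\ge K\epsilon\big(\deg_W(u)+\alpha\deg(u)\big)\qquad\text{and}\qquad\ell_u\ge\min\{2,\deg(u)\}.\tag{2}$$
*Then $G$ is vulnerable.*

**Proof sketch.** The attacker can make $T$ black. If it cannot then convert half of the graph at once, there are linearly many nodes with no black lead. We remove a small random part of both colors, and then let white grow back to size $w$ using a few of those nodes. Condition (2) ensures that many nodes of $T$ keep their black lead, and this gives the sets of Lemma 2.3(a). The complete proof is in Appendix A. ∎

**Proof of Theorem 2.1.** (i) Suppose that in some run at least $k:=\lceil\epsilon\alpha n\rceil$ non-seed nodes become black. Let $T$ consist of the first $k$ of them, and let $X:=B_0\cup T$. Every $v\in T$ has $\deg_X(v)\ge\deg_{W_0}(v)$. However, $(w-|X|)/n>2\epsilon\alpha/3$. Thus every node of $T$ is inaccurate for $\mathbf 1_X$ or for $\mathbf 1_{W_0}$. There are at most $2\epsilon\alpha n/3<k$ such nodes, a contradiction. Hence fewer than $b+k\le w<n/2$ nodes end black.

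(ii) We construct the sets of Lemma 2.4. Let $f$ witness that $G$ is not an $(\alpha,C\epsilon)$-sampler. There is a set $Q$ of at least $C\epsilon\alpha n/2=Cm/4$ inaccurate nodes on which $Pf-\bar f$ has the same sign. Put
$$g:=(f-\bar f)/4,\qquad\theta:=8K\epsilon\alpha .$$
Then $\bar g=0$, $-\alpha/4\le g\le1/4$, $\theta\le\alpha/4$, and $\theta n=4Km$. Color each node $u$ independently according to the following table.

| Sign on $Q$ | Probability of black | Probability of white |
|---|---|---|
| positive | $\alpha/2-\theta+g(u)$ | $\alpha/2+\theta$ |
| negative | $\alpha/2-\theta$ | $\alpha/2+\theta+g(u)$ |

With the remaining probability, which is at least $1/4$, the node stays uncolored. Call the resulting coloring $(B,W)$. In both cases, every $v\in Q$ satisfies
$$\mathbb E[\ell(v;B,W)]=(|Pg(v)|-2\theta)\deg(v)\ge\tfrac C5\epsilon\alpha\deg(v),\qquad\mathbb E[\deg_W(v)]\le\alpha\deg(v).$$
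Call $v\in Q$ *good* if it is uncolored and
$$\ell(v;B,W)\ge\tfrac C5\epsilon\alpha\deg(v)-1,\qquad\deg_W(v)\le100\alpha\deg(v).$$
The color of $v$ is independent of the colors of its neighbors. So by Lemma 1.3 and Markov's inequality, $v$ is good w.p. at least $\frac14(\frac1{28}-\frac1{100})\ge\frac1{160}$.

By the Chernoff bound, a.a.s. $|B|\le\alpha n/2-3Km$ and $|W|\ge\alpha n/2+3Km$. The number of good nodes never exceeds $|Q|$. Hence some outcome satisfies both size bounds and has at least $|Q|/200\ge5Km$ good nodes. Fix such an outcome.

Let each good node point to two of its non-black neighbors, or to all of them if there are fewer than two. Choose a set $T$ of $Km$ good nodes in which no node points to another. Recolor black every node to which a member of $T$ points. This affects at most $2Km$ nodes, so we still have $|B|\le b$ and $|W|\ge w$. Next, uncolor white nodes until $|W|=w$. Finally, add uncolored nodes outside $T$ to $B$ until $|B|=b$. None of these steps decreases a lead or creates a white node.

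Consider $u\in T$. If all its neighbors are now black, then (2) holds since $K\epsilon\le1$. Otherwise, two of its neighbors were recolored, so $\ell_u\ge\frac C5\epsilon\alpha\deg(u)+1$. As $\ell_u$ is an integer, this gives $\ell_u\ge2$. It also gives the first part of (2), because $\deg_W(u)\le100\alpha\deg(u)$ and $C/5\ge101K$. Lemma 2.4 completes the proof. ∎

**Regularity.** The theorem implies that near-regularity is necessary too. Suppose that $\epsilon\le\epsilon_0$ and that $G$ is connected and not vulnerable. Put $\kappa:=\sqrt{C\epsilon}$ and $k:=\lceil\kappa\alpha n\rceil$. Let $S$ and $S'$ consist of the $k$ nodes of lowest and highest degree, respectively. Let $d_-$ be the largest degree in $S$, and $d_+$ the smallest degree in $S'$.

The set $S_0$ of nodes of $S$ which are accurate for $\mathbf 1_{S'}$ has size at least $(1-\kappa)k$. Likewise, at least $(1-\kappa)k$ nodes of $S'$ are accurate for $\mathbf 1_{S_0}$. Therefore
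$$(1-\kappa)(1-2\kappa)\,d_+k^2/n\ \le\ e(S',S_0)=e(S_0,S')\ \le\ (1+\kappa)\,d_-k^2/n .$$
Hence $d_+\le(1+5\kappa)d_-$. In other words, all but $2k$ degrees agree up to a factor of $1+O(\sqrt\epsilon)$.

## 3 Degree Threshold

We now prove that every sparse graph is vulnerable. Let $c:=10^{-5}C^{-3}$.

**Theorem 3.1.** *Let $G$ be connected and $\epsilon\le\epsilon_0$. If at least $4C\epsilon\alpha n$ nodes have degree at most $c\log(1/\alpha)/(\alpha\epsilon^3)$, then $G$ is vulnerable. In particular, this holds if the average degree is at most $(c/2)\log(1/\alpha)/(\alpha\epsilon^3)$.*

By Theorem 2.1, it is enough to bound the degrees of a sampler.

**Lemma 3.2.** *Fix $0<\eta\le1/300$. In an $(\alpha,\eta)$-sampler without isolated nodes, fewer than $4\eta\alpha n$ nodes have degree at most $D:=\log(1/\alpha)/(10^5\alpha\eta^3)$.*

**Proof.** Suppose that $T$ is a set of $\lceil4\eta\alpha n\rceil\le5\eta\alpha n$ such nodes. Since $\sum_u\deg_T(u)\le5\eta\alpha nD$, the set $Q:=\{u:\deg_T(u)\le10\eta\alpha D\}$ has at least $n/2$ nodes.

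Put $\lambda:=75\eta\le1/4$, and choose $\xi\in\{-1,1\}^T$ uniformly at random. Define
$$R_\xi(u):=\frac\alpha4\prod_{v\in T\cap N(u)}(1+\lambda\xi_v)\quad\text{for }u\in Q,$$
and $R_\xi(u):=0$ for $u\notin Q$. For $u\in Q$, we have $\mathbb E[R_\xi(u)]=\alpha/4$ and
$$\mathbb E[R_\xi(u)^2]=\frac{\alpha^2}{16}(1+\lambda^2)^{\deg_T(u)}\le\frac{\alpha^2}{16}\exp(56250\,\eta^3\alpha D)\le\frac\alpha{16}.$$
Let $f_\xi:=\min(R_\xi,1)$. Let $g_\xi$ equal $R_\xi$ where $R_\xi\le1/2$, and $0$ elsewhere. Since $g_\xi\ge R_\xi-2R_\xi^2$, we get $\mathbb E[\bar g_\xi]\ge\alpha/16$. Also, $\mathbb E[\bar f_\xi]\le\alpha/4$. One sign changes each of these two averages by at most $D/n$. By the bounded differences inequality, a.a.s.
$$\alpha/20\le\bar g_\xi\le\bar f_\xi\le\alpha.\tag{3}$$

Now choose $v\in T$ uniformly and independently of $\xi$, and obtain $\xi'$ from $\xi$ by flipping $\xi_v$. The pairs $(\xi,v)$ and $(\xi',v)$ have the same distribution. For each of $f_\xi$, $f_{\xi'}$, and $g_\xi$, the sampler property shows that $v$ is inaccurate w.p. at most $1/4+o(1)$. So we can fix an outcome in which (3) holds and $v$ is accurate for all three functions. Then
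$$|Pf_\xi(v)-Pf_{\xi'}(v)|\le2\eta\alpha+D/n .$$

On the other hand, the flip multiplies $R_\xi(u)$ by the same factor for all $u\in N(v)$. This factor is either $\frac{1+\lambda}{1-\lambda}\in[1+\lambda,2]$ or $\frac{1-\lambda}{1+\lambda}\le1-\lambda$. Thus the values $f_\xi(u)$ all move in the same direction, each by at least $\lambda g_\xi(u)$. It follows that
$$|Pf_\xi(v)-Pf_{\xi'}(v)|\ge\lambda Pg_\xi(v)\ge75\eta\,(\alpha/20-\eta\alpha)\ge3.5\,\eta\alpha .$$
This is a contradiction for large $n$. ∎

**Proof of Theorem 3.1.** Apply Lemma 3.2 with $\eta=C\epsilon$, and then Theorem 2.1(ii). For the last statement, note that at least half of the nodes have degree at most twice the average, and that $n/2\ge4C\epsilon\alpha n$. ∎

**Tightness.** The degree bound is optimal in both $\alpha$ and $\epsilon$, up to an absolute constant. We prove the following in Appendix B.

**Proposition 3.3.** *There is an absolute constant $C'$ such that for all $\alpha,\epsilon\in(0,1/2)$ and every fixed $d\ge C'\log(1/\alpha)/(\alpha\epsilon^3)$, the uniformly random $d$-regular graph $\mathcal G_{n,d}$ is a.a.s. connected and resilient.*

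## 4 Expansion Threshold

Theorem 2.1(i) and inequality (1) already show that a small constant multiple of $\alpha\epsilon^{3/2}$ is a sufficient bound on $\sigma$. To obtain the right constant, we weight the first black nodes by how early they appear. Recall that $\sigma^*=\sqrt{8/3}\,\alpha\epsilon^{3/2}$.

**Theorem 4.1.** *Every $d$-regular graph with $\sigma\le(1-\sqrt\epsilon)\sigma^*$ is resilient.*

**Proof.** Since $b+m=w<n/2$, it suffices to show that fewer than $m$ non-seed nodes become black. Suppose otherwise, and let $v_1,\dots,v_m$ be the first ones. Put $A_j:=\{v_1,\dots,v_j\}$ and $x:=\mathbf 1_{W_0}-\mathbf 1_{B_0}$. Since $v_i$ becomes black, we have $d\,Px(v_i)\le\deg_{A_{i-1}}(v_i)$.

Let $y(v_i):=m-i$, and let $y$ vanish elsewhere. Using (1),
$$\langle y,Px\rangle\le\frac1d\sum_{j<m}\sum_{i\le j}\deg_{A_{i-1}}(v_i)=\sum_{j<m}\frac{e(A_j,A_j)}{2d}\le\frac12\sum_{j<m}\Big(\frac{j^2}n+\sigma j\Big)\le\frac{m^3}{6n}+\frac{\sigma m^2}4 .$$
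We also have $\|x\|^2=\alpha n$ and $\|y\|^2\le m^3/3$. So (1) gives
$$\langle y,Px\rangle\ge\frac{m^2(m-1)}{2n}-\sigma\sqrt{\alpha nm^3/3}.$$
Comparing the two bounds and substituting $m=2\epsilon\alpha n$ yields
$$\sigma\ge(1-o(1))\frac{\sigma^*}{1+\sqrt{3\epsilon/8}}>(1-\sqrt\epsilon)\sigma^*,$$
a contradiction. ∎

**Tightness.** To construct matching examples, we first show how to turn a weighted pattern into a regular graph.

**Lemma 4.2.** *Let $M$ be a symmetric $q\times q$ matrix with nonnegative rational entries and all row sums equal to 1, and let $\gamma>0$. For some $d$, there are arbitrarily large $d$-regular graphs, with a partition into equal parts $V_1,\dots,V_q$, such that:*

- *each node of $V_i$ has exactly $dM_{ij}$ neighbors in $V_j$;*
- *$\|Pz\|\le\gamma\|z\|$ whenever $z$ sums to zero on every part.*

*In particular, $\sigma(G)\le\max\{\sigma(M),\gamma\}$, where $\sigma(M)$ is the second-largest absolute eigenvalue of $M$.*

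**Proof.** Choose $d\ge(2q/\gamma)^2$ such that each $dM_{ij}$ is either 0 or an integer which is at least 3. By Friedman's theorem [7], for fixed $k\ge3$ and every large even $\nu$, there is a $k$-regular graph on $\nu$ nodes whose nontrivial adjacency eigenvalues have absolute value at most $2\sqrt k$.

For $i\le j$, use the adjacency matrix of such a graph with $k=dM_{ij}$ as blocks $(i,j)$ and $(j,i)$. Use the zero matrix if $M_{ij}=0$. On vectors which sum to zero on every part, the resulting matrix has norm at most $2q\sqrt d\le\gamma d$. On vectors which are constant on every part, $P$ acts as $M$. ∎

**Theorem 4.3.** *Let $\epsilon\le1/8$. For some $d$, there are arbitrarily large connected $d$-regular graphs with $\sigma\le(1+2\epsilon)\sigma^*$ on which a scheduling attacker makes every non-seed node black with certainty.*

**Proof.** Take a large $q$ for which $b':=(1/2-\epsilon)\alpha q$ and $w':=(1/2+\epsilon)\alpha q$ are integers, and let $m':=w'-b'$. Among the last $\alpha q$ indices, call $b'$ black and $w'$ white. Call the indices $1,\dots,(1-\alpha)q$ *free*. Define
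$$\phi_i:=\begin{cases}1/b'&i\text{ black},\\-1/w'&i\text{ white},\\0&i\text{ free},\end{cases}\qquad\psi_i:=\begin{cases}\max\{m'+2-i,\,0\}&i\text{ free},\\[2pt]-\dfrac{(m'+1)(m'+2)}{2\alpha q}&\text{otherwise}.\end{cases}$$
The vectors $\phi$, $\psi$, and the all-ones vector are pairwise orthogonal. Let
$$M_{ij}:=\frac1q\Big(1+\frac{\phi_i\psi_j+\psi_i\phi_j}2\Big).$$
The row sums are 1. The entries are positive for large $q$, since $|\phi_i\psi_j|\le(m'+1)/b'$ and $m'/b'\le2/3$. The nontrivial eigenvalues of $M$ are $0$ and $\pm\|\phi\|\|\psi\|/(2q)$. As $q\to\infty$,
$$\|\phi\|^2=\frac4{(1-4\epsilon^2)\alpha q},\qquad\|\psi\|^2=(1+o(1))\frac{m'^3}3\Big(1+\frac{3\epsilon}2\Big).$$
Therefore $\sigma(M)$ tends to $\sigma^*\sqrt{(1+3\epsilon/2)/(1-4\epsilon^2)}$, which is less than $(1+2\epsilon)\sigma^*$. Fix a sufficiently large $q$, and apply Lemma 4.2 with $\gamma=\sigma^*$. The resulting graphs have $\sigma\le(1+2\epsilon)\sigma^*<1$, so they are connected.

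The attacker uses the black and white parts as seeds, and activates the free parts in the order $V_1,V_2,\dots$. Suppose that all nodes activated before some $v\in V_i$ have become black. The seeds contribute $(d/q)(\psi_i-m')$ to the lead at $v$, and each earlier free part contributes $d/q$. So the lead is at least
$$(d/q)(\psi_i-m'+i-1)\ge d/q>0,$$
and $v$ becomes black as well. ∎

These graphs satisfy $\sigma\le\epsilon\sqrt{\alpha(1-\alpha)}$. By [14, Theorem 2.2], the strong attacker loses on them for every choice of seeds.

## 5 Strong Attacker

The necessary condition of Theorem 2.1 relies on control of the order. Under synchronous updates, a graph can withstand every choice of seeds while consisting mostly of two camps with no direct contact.

**Proposition 5.1.** *Let $\alpha,\epsilon\in(0,1/2)$. For some $d$, there are arbitrarily large connected $d$-regular graphs with the following properties. They contain two disjoint sets of $(1-\alpha)n/2$ nodes with no edge between them. For every choice of an $(\alpha,\epsilon)$-strong attacker, more than $n/2$ nodes are white after one synchronous round.*

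**Proof.** For a suitable $q$, let $s\in\{-1,0,1\}^q$ have $(1-\alpha)q/2$ entries of each nonzero sign. Apply Lemma 4.2 with $M_{ij}:=(1+s_is_j)/q$ and $\gamma:=\alpha\epsilon^{3/2}$. There are no edges between parts of opposite signs. The graph is connected, because $\sigma(M)=1-\alpha$ and $\gamma<1$.

Write $x:=\mathbf 1_{W_0}-\mathbf 1_{B_0}=x'+z$, where $x'$ is constant on each part and $z$ sums to zero on each part. On $V_i$ we have $Px'=2\epsilon\alpha+s_ia$, for a number $a$ which does not depend on $i$. Thus $Px'\ge2\epsilon\alpha$ on the parts with $s_i=0$ and on at least one of the two camps. Together these contain $(1+\alpha)n/2$ nodes.

Since $\|Pz\|^2\le\gamma^2\alpha n$, at most $\epsilon\alpha n/4$ nodes have $|Pz|\ge2\epsilon\alpha$. A node with $Px>0$ is white after one round unless it is a black seed. So the number of white nodes is at least
$$(1+\alpha)n/2-\epsilon\alpha n/4-b>n/2 .\qquad∎$$

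## 6 Weak Attacker

For the weak attacker of [14], each node is independently a white seed w.p. $(1/2+\epsilon)\alpha$ and a black seed w.p. $(1/2-\epsilon)\alpha$. Suppose that this attacker observes the seeds and then chooses the order. Recall that $I=-\log(1-\alpha+\alpha\sqrt{1-4\epsilon^2})$.

**Theorem 6.1.** *Fix $0<\zeta\le1/2$, and choose the seeds at random as above.*

*(i) If $G$ is connected and has minimum degree at least $(1+\zeta)\log n/I$, then a.a.s. no order makes any non-seed node black.*

*(ii) If $\epsilon\le1/16$, there is a sequence of connected regular graphs of degree $(1-\zeta+o(1))\log n/I$ on which a.a.s. some order makes every non-seed node black.*

**Proof.** The initial lead at $v$ is a sum of $\deg(v)$ independent copies of a variable $Y\in\{-1,0,1\}$, and $\min_{t\ge0}\mathbb E[e^{tY}]=e^{-I}$.

(i) The initial lead at $v$ is nonnegative w.p. at most $e^{-I\deg(v)}\le n^{-1-\zeta}$. So a.a.s. all initial leads are negative. In that case, no non-seed node can be the first to become black.

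(ii) Let $k\to\infty$ and $r:=\lceil\exp(2kI/(1-\zeta))\rceil$. Replace the nodes of an $r$-cycle by independent sets $V_1,\dots,V_r$ of size $k$, and its edges by complete bipartite graphs. Then $n=rk$, and the degree $2k$ is as claimed.

By Cramér's theorem, a sum of $2k$ copies of $Y$ is positive w.p. $e^{-(1+o(1))2kI}=r^{-1+\zeta+o(1)}$. There are $\lfloor r/4\rfloor$ pairwise disjoint sets of the form $V_{i-1}\cup V_{i+1}$. So a.a.s. some $V_i$ has a positive initial lead.

Next, define
$$Z_j:=k-2|W_0\cap V_{j-1}|+|B_0\cap V_{j+1}|-|W_0\cap V_{j+1}|.$$
This is a sum of $2k$ independent variables in $[-1,1]$, with mean $k(1-\alpha-4\epsilon\alpha)\ge3k/8$. By the bounded differences inequality, $\Pr[Z_j\le0]\le e^{-9k/256}$. Since $I<0.004$, we have $r\le e^{0.016k}+1$. Hence a.a.s. all $Z_j$ are positive.

Activate the non-seed nodes of $V_i,V_{i+1},\dots$ around the cycle. Those of $V_i$ become black. By induction, a node in each later set $V_j$ has lead at least $Z_j>0$ at its turn. ∎

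## 7 Conclusion

For small $\epsilon$, control of the update order raises the degree needed for resilience to $\Theta(\log(1/\alpha)/(\alpha\epsilon^3))$. It also makes the sampler property necessary, which it is not under synchronous updates.

Our characterization leaves a constant-factor gap in $\epsilon$, and its necessary direction is proved only for $\epsilon\le\epsilon_0$. It would be interesting to treat larger margins and to find the leading constant of the optimal degree.

There is also a gap between resilience and its spectral certificate. For fixed $d$ and large $n$, every $d$-regular graph has $\sigma=\Omega(1/\sqrt d)$, cf. [9]. So Theorem 4.1 applies only when $d=\Omega(1/(\alpha^2\epsilon^3))$, and Theorem 4.3 shows that no condition on $\sigma$ alone does substantially better. We do not know whether resilience can be certified efficiently at the optimal degree.

## A Proof of Lemma 2.4

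By Lemma 2.3(b), we may assume that every node is adjacent to fewer than $3m$ leaves. Let $X:=B\cup T$ and
$$U:=\{v\notin X\cup W:\ell(v;X,W)\le0\}.$$
Starting from the seeds $(B,W)$, the attacker can activate $T$ and then all nodes outside $X\cup W\cup U$. They all become black, so it wins if $|U|+w\le n/2$. We may therefore assume that $|U|>n/2-w\ge n/5$. We construct the sets of Lemma 2.3(a) in three steps.

**Step 1: thinning.** Delete each node of $X\cup W$ from its set independently w.p. $\rho:=4m/w\le16\epsilon$. Let $B',T',W'$ be what remains of $B,T,W$, and let $X':=B'\cup T'$.

For $v\in U$, the variables $\deg_{W'}(v)$ and $\deg_{X'}(v)$ are independent, and the first stochastically dominates the second. So w.p. at least $1/2$, the node $v$ belongs to
$$U':=\{v\in U:\deg_{W'}(v)\ge\deg_{X'}(v)\}.$$
Markov's inequality, applied to $|U\setminus U'|$, shows that $|U'|\ge|U|/4$ w.p. at least $1/3$.

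For $u\in T$, the expected number of its neighbors which are deleted from $B$ is
$$\rho\deg_B(u)\le16\epsilon(\deg_W(u)+\ell_u)\le32\ell_u/K,$$
by (2) and $K\epsilon\le1$. Let $T''$ consist of those $u\in T'$ which lose fewer than $\ell_u/4$ neighbors in $B$. Then $\Pr[u\notin T'']\le\rho+128/K\le144/K$. So $|T''|\ge3|T|/4$ w.p. at least $1-576/K$.

Together with the Chernoff bound for $|W'|$ and $|B'|$, these estimates let us fix an outcome with
$$|U'|\ge n/20,\qquad|T''|\ge3|T|/4,\qquad3m\le w-|W'|\le5m,\qquad|B'|\ge b-5m .$$
Every $u\in T''$ satisfies $\ell(u;B',W')>3\ell_u/4$.

**Step 2: choosing a block.** A node of $U'$ may be tied, or may have no colored neighbor. We will give it a strict white majority by changing one of its neighbors. For each $v\in U'$, choose a neighbor $p(v)$, outside $W'$ if possible. By the fact from Section 1.3, there is a set $F\subseteq U'$ with $|F|\ge n/60$ and $p(F)\cap F=\emptyset$.

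Call the sets $F\cap p^{-1}(h)$, for $h\in V$, *fibers*. We form disjoint *blocks*, each with between $5m$ and $10m$ nodes.

- Each fiber with at least $5m$ nodes is split into blocks. We call these blocks *pure*.
- The smaller fibers are kept whole and grouped greedily into blocks. We call these blocks *mixed*.

Fewer than $5m$ nodes of $F$ are left over. So the number of blocks is at least
$$\frac{n/60-5m}{10m}\ge\frac n{1000m}=\frac1{2000\epsilon\alpha}.$$

For a block $A$, let $A^*:=A$ if $A$ is pure, and $A^*:=A\cup p(A)$ if $A$ is mixed. The sets $A^*$ are pairwise disjoint. Hence, for a uniformly random block and any $u\in T$, condition (2) gives
$$\mathbb E[\deg_{A^*}(u)]\le2000\epsilon\alpha\deg(u)\le2000\ell_u/K .$$
Thus $\Pr[\deg_{A^*}(u)\ge\ell_u/4]\le8000/K<1/4$. We can therefore fix a block $A$ such that at least $|T|/2$ nodes $u\in T''$ satisfy
$$\deg_{A^*}(u)<\ell_u/4.\tag{4}$$

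**Step 3: the four sets.** Start with $T_2=\emptyset$, and add the nodes of $A$ to it one at a time. Throughout, let
$$B_2:=W'\cup(p(T_2)\setminus X').$$
Stop as soon as $|B_2|+|T_2|\ge w$. This moment comes, since $|A|\ge5m\ge w-|W'|$. Each addition raises $|B_2|+|T_2|$ by at most 2. So at the end, $|B_2|+|T_2|\le w+1$ and $|T_2|\ge3m/2$, which gives $|B_2|\le b$.

Put $X_2:=B_2\cup T_2$ and
$$B_1:=B'\setminus p(T_2),\qquad T_1:=\{u\in T''\setminus p(T_2):\ell(u;B_1,X_2)>0\},\qquad X_1:=B_1\cup T_1 .$$
The sets $B_1,T_1,B_2,T_2$ are pairwise disjoint. We have $|B_1|\le b$ and $|X_2|\ge w$, and the condition on $T_1$ holds by definition. Two conditions of Lemma 2.3(a) remain.

First, we show that $\ell(v;B_2,X_1)>0$ for every $v\in T_2$. We know that $\ell(v;W',X')\ge0$, $W'\subseteq B_2$, and $X_1\subseteq X'$. There are three cases.

- If $p(v)\in W'$, then all neighbors of $v$ lie in $W'$.
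- If $p(v)\in X'$, then $p(v)\in X'\setminus X_1$.
- Otherwise, $p(v)\in B_2\setminus W'$.

In each case the lead is positive.

Second, we show that $|X_1|\ge w$. The colorings $(B',W')$ and $(B_1,X_2)$ differ only on $A\cup p(A)$. No node moves from $B'$ to $X_2$, so each changed node lowers a lead by at most one. Let $\chi_u:=1$ if $A$ is pure and $u$ is adjacent to the single node of $p(A)$, and let $\chi_u:=0$ otherwise. Every $u\in T''$ which satisfies (4) has
$$\ell(u;B_1,X_2)>\tfrac34\ell_u-\tfrac14\ell_u-\chi_u=\tfrac12\ell_u-\chi_u .$$
By the second part of (2), the right-hand side is nonnegative unless $u$ is a leaf with $\chi_u=1$. There are fewer than $3m$ such leaves. Since $|p(T_2)|\le10m$, we obtain
$$|T_1|\ge Km/2-13m,\qquad|B_1|\ge b-15m .$$
Hence $|X_1|\ge b+m=w$, and Lemma 2.3(a) shows that $G$ is vulnerable. ∎

## B Proof of Proposition 3.3

Let $\eta:=\epsilon/6$ and $t:=\lceil\eta\alpha n\rceil$. Since $\log(e/\alpha)\le3\log(1/\alpha)$, we can choose $C'$ so that $d\ge200\log(e/\alpha)/(\alpha\eta^3)$. We claim that a.a.s.
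$$\big|e(T,S)-dt|S|/n\big|\le\eta\alpha dt\qquad\text{for all }S,T\text{ with }|S|\le\alpha n,\ |T|=t.\tag{5}$$

We first check that (5) suffices. As $\alpha n$ is an integer, every $f:V\to[0,1]$ with $\bar f\le\alpha$ is a convex combination of indicators of sets of size at most $\alpha n$. So (5) gives $|\sum_{v\in T}(Pf(v)-\bar f)|\le\eta\alpha t$ for every $t$-set $T$. Consequently, in each direction, fewer than $t$ nodes deviate from $\bar f$ by more than $\eta\alpha$. The graph is then an $(\alpha,2\eta)$-sampler. It is also a.a.s. connected, for example by [7], so Theorem 2.1(i) applies.

To prove (5), we use the configuration model, in which each node has $d$ points and the $dn$ points are matched uniformly at random. For fixed $d$, the result is simple with probability bounded away from zero, and conditioned on this it is distributed as $\mathcal G_{n,d}$, cf. [10]. Here $e(T,S)$ counts the points of $T$ whose partner belongs to $S$.

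Generate the matching by splitting the points uniformly into two halves $H_1,H_2$, and then choosing a uniform bijection between them. Fix $S$ and $T$. Let $s_i$ be the fraction of $H_i$ which belongs to $S$, and let $t_i$ be the number of points of $T$ in $H_i$. Apply the Chernoff bound with $\mu=\alpha dn/2$ and $\gamma=\eta/2$. Except w.p. at most $2\exp(-\eta^2\alpha dn/24)$, both $s_1$ and $s_2$ are within $\eta\alpha/2$ of $|S|/n$.

Condition on such a split. Then $e(T,S)=Z_1+Z_2$, where $Z_i$ is hypergeometric with mean $t_is_{3-i}\le2\alpha dt$. The sum of the two means is within $\eta\alpha dt/2$ of $dt|S|/n$. Apply the Chernoff bound with $\mu=2\alpha dt$ and $\gamma=\eta/8$. Each $Z_i$ deviates from its mean by more than $\eta\alpha dt/4$ w.p. at most $2\exp(-\eta^2\alpha dt/96)$.

Altogether, the pair $(S,T)$ violates (5) w.p. at most
$$6\exp(-\eta^3\alpha^2dn/96)\le6\,(e/\alpha)^{-(200/96)\alpha n}.$$
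There are at most $(e/\alpha)^{2\alpha n}$ pairs, so a union bound proves (5). ∎
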